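# Robustness–Complexity Tradeoffs in Allosterically Regulated Autocatalytic Pathways

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much allosteric regulation is needed to overcome the small-signal fragility of a long autocatalytic pathway. We consider a glycolysis model with $n$ intermediates and equal rate constants, whose first enzyme is under arbitrary feedback control. Every other enzyme may respond to the product and to upstream intermediates. First, we study a single link by which the first intermediate activates the last enzyme. For large $n$, the best achievable local $\mathcal L_2$-gain jumps from at least order $n$ to at most order $1/n$ at an explicit critical strength, which grows linearly in $n$. Then, we optimize over all wirings of total strength at most $E$. For large $n$, the optimal gain is of order $ne^{-E/e}$ until $E$ comes within a constant of $e\ln n$. From a constant beyond that point up to $E=n^{1/6}$, it equals $e^{-E/e}$ up to a factor polynomial in $E$. A parallel law holds for the output energy after a perturbation of the product. Finally, we show that regulating a few enzymes, however strongly, gives only limited protection against a finite step in demand.

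## I. Introduction

An autocatalytic pathway must spend some of its product in order to make more. In glycolysis, phosphofructokinase (PFK) consumes ATP, and pyruvate kinase (PK) returns it several reactions later. Raising the flux therefore lowers ATP at first, and this inverse response limits every controller that acts on PFK.

Several works quantify this limit. Reference [1] derives a tradeoff between robustness and efficiency for a two-state model, [2] studies the effects of pathway size, reversibility and consumption of intermediates, [3] computes limits on the output energy and finds interconnection topologies for which they vanish, and [4] shows that buffering the product relaxes the limits. The closest work is that of Siami, Motee, Buzi, Bamieh, Khammash and Doyle [5]. They consider $n$ intermediates with rate constant $K$, an investment of $\alpha$ molecules of ATP, and inhibition of PK by ATP with strength $g$. They prove that the $\mathcal L_2$-gain from demand to ATP is at least a quantity asymptotic to

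$$\frac{n}{\big(K+(\alpha+1)g\big)\ln(1+1/\alpha)}. \tag{1}$$

They interpret $g$ as enzyme complexity. In this architecture, bounded fragility requires complexity proportional to the length of the pathway.

The bound (1) is independent of the controller, but it assumes one particular wiring of the remaining enzymes. Real PK is also activated by fructose-1,6-bisphosphate, the product of PFK [6]. We therefore ask: *for a given total strength of allosteric regulation, what is the hard limit over all wirings?*

In this paper, we answer this question for long pathways, small signals and feedforward wirings, in which each enzyme responds to ATP and to upstream intermediates. First, we treat the single link from the first intermediate to PK and find a discontinuous transition (Theorem 1). Then, we prove lower bounds for all such wirings and construct cascades that nearly attain them (Theorems 2–5). The total strength needed to reach any fixed gain is $e\ln n+O(1)$, where $e=2.718\ldots$, instead of order $n$. Across a window of bounded width around this value, the optimal gain falls by a further factor of almost $n$. Last, we prove a limit for finite disturbances that holds for any rate laws of the regulated enzymes (Theorem 6).

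Several ingredients are classical. We use the interpolation approach to performance limits [7], and the threshold in Theorem 1 comes from the delay equation analyzed by Hayes [8]. It is known that static sensitivities multiply along a cascade [9], that $e$ is the best stage ratio in a chain of amplifiers [10], and that nonequilibrium binding schemes can have exponentially large static sensitivity [11]. Static amplification alone does not settle our problem. The intermediates carry the flux as well as the signal, so regulatory links move the zeros of the pathway and create new unstable ones. An upper bound must account for all of them.

## II. Autocatalytic Pathway Model With Allosteric Links

### A. Model

We consider the pathway

$$\begin{cases}\dot x_i=R_{i-1}-R_i,\qquad i=1,\dots,n,\\ \dot y=(\alpha+1)R_n-\alpha R_0-(1+\delta),\end{cases}\qquad R_0=y^au,\quad R_i=Kx_i\,\phi_i(x,y), \tag{2}$$

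with $\alpha,K>0$. Here $y$ is ATP, the $x_i$ are the intermediates, $\delta$ is the disturbance in demand, and $u$ is the control input at PFK. Enzyme $i$ consumes $x_i$, and enzyme $n$ is PK. The allosteric factors $\phi_i$ are smooth and equal $1$ at the equilibrium $x_i=1/K$, $y=u=1$. Thus all the pathways that we compare have the same steady state.

A *wiring* is the collection of elasticities at the equilibrium,

$$\beta_{ij}=\frac{\partial\ln\phi_i}{\partial\ln x_j},\qquad g_i=-\frac{\partial\ln\phi_i}{\partial\ln y}.$$

Every wiring is realized by products of the Hill factors $2/(1+y^{2g_i})$ and $2/(1+(Kx_j)^{-2\beta_{ij}})$. Its *strength* is

$$\sum_{i=1}^n w_i,\qquad w_i=|g_i|+\sum_j|\beta_{ij}|.$$

The model of [5] has $g_n=g$ and no other link, so its strength is $g$.

A wiring is *feedforward* if $\beta_{ij}=0$ for $j\ge i$. More generally, it is *acyclic* if the graph with an edge $j\to i$ whenever $\beta_{ij}\ne0$ has no directed cycle or self-loop. Neither condition restricts the $g_i$.

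Let $\xi_i=Kx_i-1$, $\bar y=y-1$ and $v_i=R_i-1$, and measure time in units of $1/K$. The linearization of (2), with $v_0$ as control input, is

$$\dot\xi_i=v_{i-1}-v_i,\qquad v_i=\xi_i+r_i,\qquad r_i=\sum_j\beta_{ij}\xi_j-g_i\bar y, \tag{3}$$

$$K\dot{\bar y}=(\alpha+1)v_n-\alpha v_0-\delta. \tag{4}$$

We call (3), with inputs $v_0$ and $\bar y$, the *chain*. Throughout the paper,

$$q=\frac{\alpha}{\alpha+1},\qquad \zeta=1+s.$$

In the frequency domain, (3) gives

$$\xi_i=\frac{v_{i-1}-r_i}{\zeta},\qquad v_i=\frac{v_{i-1}+sr_i}{\zeta}. \tag{5}$$

Since $v_n=v_0-s\sum_i\xi_i$, we can write $v_n=Gv_0-s\Lambda\bar y$ with $G$ and $\Lambda$ strictly proper. Then

$$D\bar y=Fv_0-\delta,\qquad F=(\alpha+1)(G-q),\qquad D=s\,d,\qquad d=K+(\alpha+1)\Lambda. \tag{6}$$

For a feedforward wiring, the state matrix of the chain is triangular with all eigenvalues equal to $-1$. In that case $F(0)=1$ and $F(\infty)=-\alpha$, so $F$ has a positive zero.

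### B. Performance Measures

A controller is a smooth, finite-dimensional, possibly dynamic state feedback that preserves the equilibrium and starts at rest. It is *stabilizing* if the linearized closed loop is Hurwitz. We denote by $T$ the linearized closed-loop transfer function from $-\delta$ to $\bar y$. All infima below are over stabilizing controllers, with $\inf\emptyset=\infty$.

*1) $\mathcal L_2$-gain.* Let $\gamma^*$ be the infimum of all $\gamma$ for which some stabilizing controller achieves $\int_0^t\bar y^2\le\gamma^2\int_0^t\delta^2$ along all trajectories of (2) that start at the equilibrium and stay in some neighborhood of it.

For a smooth input-affine system with Hurwitz linearization, this inequality implies that the linearization has gain at most $\gamma$. Conversely, it holds whenever the linearization has gain less than $\gamma$ [12]. Hence

$$\gamma^*=\inf\|T\|_\infty .$$

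Restricting to static state feedback does not change this value [13].

*2) Total output energy.* Let $H^*$ be the infimum of $\int_0^\infty\bar y^2dt$, in the original time unit, for the linearized model with $\delta=0$, $\xi(0)=0$ and $\bar y(0)=1$. This initial condition is equivalent to an impulse in $\delta$, so

$$H^*=K\inf\|T\|_2^2 .$$

### C. Limits Imposed by the Zeros

Let $\mathcal R$ be the set of real, rational, proper and stable functions. For rational functions without finite poles in $\operatorname{Re}s\ge0$, we write $f_1\equiv f_2$ if $(f_1-f_2)/F$ also has no such pole. These congruences can be added and multiplied. We need the following form of the standard interpolation conditions [7].

**Lemma 1.** *(a) For any wiring, suppose that $F(z)=0$, $\operatorname{Re}z\ge0$, and $z$ is not an eigenvalue of the chain. If $D(z)=0$, there is no stabilizing controller. Otherwise,*

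$$\gamma^*\ge\frac1{|D(z)|},\qquad H^*\ge\frac{2K\operatorname{Re}z}{|D(z)|^2}.$$

*(b) For a feedforward wiring, let $T_0\in\mathcal R$ satisfy $DT_0\equiv1$. Then $\gamma^*\le\|T_0\|_\infty$. If $T_0$ is strictly proper, then also $H^*\le K\|T_0\|_2^2$.*

*Proof.* (a) All closed-loop transfer functions are analytic at $z$, so (6) gives $D(z)T(z)=1$. The bounds follow from $|T(z)|\le\|T\|_\infty$ and $2\operatorname{Re}z\,|T(z)|^2\le\|T\|_2^2$.

(b) We first show that every $T\in\mathcal R$ with $DT\equiv1$ and $\lim_{s\to\infty}sT=1/K$ is attained. The function $Q=(1-DT)/F$ is stable and strictly proper, and

$$(D/\zeta)(\zeta T)+(F/\zeta)(\zeta Q)=1$$

is a Bézout identity in $\mathcal R$. Hence the proper controller $v_0=-(Q/T)\bar y$ stabilizes $F/D$ and gives $\bar y=-T\delta$. There is no hidden unstable mode, because (3)–(4) has characteristic polynomial $\zeta^nD/K$, and $F$ and $D$ have no common zero in $\operatorname{Re}s\ge0$.

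Since $F(\infty)\ne0$, we can choose real constants $c_1,c_2$ such that $T_1=T_0+F(c_1+c_2/\zeta)$ satisfies $sT_1\to1/K$. For every $\tau>0$, the function

$$T=T_1+\frac{T_0-T_1}{(1+\tau s)^2}$$

is then attained, and $\|T\|_\infty\le\|T_0\|_\infty+2\tau\|sT_1\|_\infty$. Now let $\tau\to0$. If $T_0$ is strictly proper, dominated convergence also gives $\|T-T_0\|_2\to0$. ∎

## III. Pathways With a Single Feedforward Link

We start with $n\ge2$ and add one link to the model of [5]: the first intermediate activates PK. Thus $g_n=g\ge0$, $\beta_{n1}=\beta\ge0$, and all other elasticities vanish. By (5),

$$G=\zeta^{-n}+\beta s\zeta^{-2},\qquad \Lambda=g/\zeta .$$

The zeros of $F$ solve $\beta s=q\zeta^2-\zeta^{2-n}$. There is a zero at $s=\mathrm i\omega$, $\omega>0$, exactly when

$$\operatorname{Re}(1+\mathrm i\omega)^{2-n}=q(1-\omega^2),\qquad \beta=2q-\frac{\operatorname{Im}(1+\mathrm i\omega)^{2-n}}{\omega}. \tag{7}$$

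This system has finitely many real solutions. Let $\beta_c$ be the largest value of $\beta$ among them, or $-\infty$ if there is none.

**Theorem 1.** *(a) If $\beta>\beta_c$, then $F$ has exactly one zero $z$ in $\operatorname{Re}s\ge0$. It is positive, and*

$$\gamma^*=\left[z\left(K+\frac{(\alpha+1)g}{1+z}\right)\right]^{-1}. \tag{8}$$

*(b) For fixed $\alpha$,*

$$\lim_{n\to\infty}\frac{\beta_c}{n}=b_c:=\frac{\sqrt{1-q^2}}{\arccos q}.$$

*Moreover, there are constants $c>0$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$,*

$$\gamma^*\ge\frac{c\,n}{K+(\alpha+1)g}\quad\text{if }0\le\beta\le\beta_c,\qquad\qquad \gamma^*\le\frac{2}{K\beta}\quad\text{if }\beta>\beta_c. \tag{9}$$

*Proof.* (a) We count the roots of $q\zeta^n-\beta s\zeta^{n-2}-1$. As $\beta\to\infty$, $n-2$ roots tend to $s=-1$ and one tends to $s=0$. The latter is real, and it is negative because $\beta s\to q-1$. For large $\beta$, the positive zero of $F$ is therefore simple and is the only zero in $\operatorname{Re}s\ge0$. No root meets the imaginary axis while $\beta>\beta_c$, so this remains true on the whole interval. Lemma 1, with the constant $T_0=1/D(z)$, gives (8).

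(b) Put $s=p/n$ and $\beta=bn$. Then $G-q$ becomes

$$h_n(p,b)=\left(1+\frac pn\right)^{-n}+bp\left(1+\frac pn\right)^{-2}-q .$$

This converges locally uniformly on $\mathbb C^2$ to $h(p,b)=e^{-p}+bp-q$.

We first locate the zeros of $h$. Note that $h(0,b)\ne0$. A zero $p=\mathrm i\nu$ with $\nu>0$ occurs exactly when $\cos\nu=q$ and $b=\sin\nu/\nu$. The largest such $b$ is $b_c$, and it occurs only for $\nu_0=\arccos q$. For $b>0$, every imaginary zero is simple, since there $\partial_ph=b-q+bp\ne0$. It moves according to

$$\operatorname{Re}\left(\frac{dp}{db}\right)^{-1}=-\operatorname{Re}\frac{b-q+bp}{p}=-b<0 .$$

Zeros in $\operatorname{Re}p\ge0$ satisfy $|p|\le2/b$. Hence, as $b$ decreases, zeros can enter the right half-plane but cannot leave it, and a pair enters at $b_c$. So $h(\cdot,b)$ has a zero with $\operatorname{Re}p>0$ for every $0<b<b_c$. For $b=0$, such a zero is $p=\ln(1/q)$.

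Next, we return to finite $n$. By convergence of $h_n$ and its derivatives, there is a fixed neighborhood of $(\mathrm i\nu_0,b_c)$ in which, for large $n$, the zeros of $h_n$ form one branch $p_n(b)$. Its real part is strictly decreasing in $b$ and vanishes at a point $b_n\to b_c$. Thus $\beta_c\ge nb_n$.

Conversely, let $(\omega_n,\beta_c)$ solve (7). The first equation shows that $\omega_n$ is bounded. The second gives $\beta_c\le2q+n$ and $\beta_c\omega_n\le2q\omega_n+1$. Hence the sequence $(\mathrm in\omega_n,\beta_c/n)$ is bounded. Each of its limit points is an imaginary zero of $h$ with $b\ge b_c$, and so equals $(\mathrm i\nu_0,b_c)$. Therefore $\beta_c=nb_n$ for large $n$.

Fix a small $\eta>0$. For $b\in[b_c-\eta,b_n]$, the zero $p_n(b)$ is bounded and lies in $\operatorname{Re}p\ge0$. For $b\in[0,b_c-\eta]$, Hurwitz's theorem and compactness give a uniformly bounded zero of $h_n$ in $\operatorname{Re}p>0$. So for $0\le\beta\le\beta_c$, the function $F$ has a zero with $\operatorname{Re}z\ge0$ and $|z|\le1/(cn)$. Lemma 1(a) gives the first bound in (9).

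Finally, let $\beta>\beta_c$, with $n$ so large that $\beta_c\ge5$. Then

$$G(\beta/2)\ge\frac{\beta^2/2}{(1+\beta/2)^2}>1>q .$$

The unique positive zero therefore exceeds $\beta/2$, and (8) gives the second bound. ∎

Theorem 1 shows that the two links on PK act in different ways. Inhibition by ATP leaves the zeros in place and lowers the limit gradually. Feedforward activation leaves a limit of at least order $n$ until the slow zeros have crossed into the left half-plane. At that moment, for fixed $K$ and $g$, the limit drops by a factor of at least order $n^2$. Each link, however, needs a strength of order $n$ to give a bounded gain.

## IV. Pathways With Multiple Allosteric Links

### A. $\mathcal L_2$-Gain Disturbance Attenuation

We now let the strength be distributed over many links. The next theorem gives hard limits that are independent of both the controller and the placement of the links.

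**Theorem 2.** *Consider a wiring of strength at most $E$, and let $\mu=e^{E/e}$.*

*(a) If the wiring is acyclic and $\mu\le q^2n/60$, then*

$$\gamma^*\ge\frac{qn}{2\big(K+10(\alpha+1)\mu\big)}.$$

*(b) If the wiring is feedforward, then for all $n$ and $E$,*

$$\gamma^*\ge\frac{1}{e\,(2K/q+\alpha+1)\,\mu}.$$

*Proof.* We use the inequalities $e^t\ge et$ and $e^t\ge1+t$.

(a) Fix $s\ge0$ and any solution of the frequency-domain equations of the chain. Let $V=\max\{|\bar y|,|v_0|,\dots,|v_n|\}$. We claim that

$$\sum_i|r_i|\le e^2\mu V. \tag{10}$$

For the proof of (10) only, relabel the enzymes so that $\beta_{ij}\ne0$ implies $j<i$. Put $M_i=\max_{j\le i}|r_j|$, $M_0=0$ and $E_i=w_1+\dots+w_i$. Since $\xi_j=v_j-r_j$, we have $|r_i|\le w_i(V+M_{i-1})$. Hence

$$|r_i|+eV\le w_iM_{i-1}+\left(1+\frac{w_i}e\right)eV\le e^{w_i/e}(M_{i-1}+eV).$$

By induction, $M_i+eV\le eVe^{E_i/e}$. It follows that

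$$|r_i|\le w_i\,eVe^{E_{i-1}/e}\le e^2V\left(e^{E_i/e}-e^{E_{i-1}/e}\right),$$

and summing over $i$ gives (10).

In the original labeling, (5) and (10) give

$$|v_i-\zeta^{-i}v_0|\le s\,e^2\mu V. \tag{11}$$

Let $s_1=2/(qn)$. For $0\le s\le s_1$, the hypothesis gives $se^2\mu\le q/4$, so $V\le\frac43\max\{|v_0|,|\bar y|\}$. Taking both inputs to be zero shows that the chain has no eigenvalue in $[0,s_1]$. Taking unit inputs in (11) shows that

$$G(0)=1,\qquad G(s_1)\le\frac1{1+ns_1}+\frac q3<q,\qquad |\Lambda(s)|\le10\mu\quad(0<s\le s_1).$$

Thus $F$ has a zero with

$$0<z<\frac2{qn},\qquad |d(z)|\le K+10(\alpha+1)\mu, \tag{12}$$

and Lemma 1(a) applies.

(b) Fix $s>0$, and take $v_0=0$ and $\bar y=1$. Put $c=es/(1+s)$ and

$$N_i=\max\{1,|\xi_1|,\dots,|\xi_i|,|v_i|/c\},\qquad N_0=1 .$$

Then $|r_i|\le w_iN_{i-1}$, and (5) gives

$$|\xi_i|\le\frac{c+w_i}{1+s}N_{i-1},\qquad \frac{|v_i|}c\le\left(\frac1{1+s}+\frac{w_i}e\right)N_{i-1}.$$

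Both factors are at most $e^{w_i/e}$. For the first, this follows from

$$(1+s)e^{w_i/e}\ge w_i+e\ln(1+s)\ge w_i+c .$$

Hence $N_n\le\mu$, which gives $|\Lambda(s)|\le e\mu/(1+s)$ for all $s>0$.

Now let $z$ be a positive zero of $F$, and take $s=z$, $v_0=1$ and $\bar y=0$. Then $v_n=q$, so $\xi\ne0$. Also $|v_i|\le(1+E)\max_j|\xi_j|$ for $i\ge1$, and $v_0=v_n/q$. The equations $z\xi_i=v_{i-1}-v_i$ now bound $z$, and we obtain

$$0<z\le\frac{2(1+E)}q,\qquad |d(z)|\le K+\frac{(\alpha+1)e\mu}{1+z}. \tag{13}$$

Since $1+E\le e\mu$, we have $|D(z)|\le e\mu(2K/q+\alpha+1)$. Lemma 1(a) completes the proof. ∎

If all $\beta_{ij}$ vanish, then (10) holds with $E$ in place of $e^2\mu$. The same proof gives

$$\gamma^*\ge\frac{qn}{2K+3(\alpha+1)E}\qquad\text{whenever }E\le q^2n/8 .$$

Regulation by ATP alone therefore needs a strength of order $n$ to give a bounded gain, wherever it is placed.

We next show that links between intermediates achieve the exponential rate in Theorem 2. Let $k$ be a positive odd integer with $680k\le q2^k$, and put

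$$\epsilon=\frac1{240k^2},\qquad \ell=1+\frac{6k}{\epsilon^2},\qquad m=n-k,\qquad A=\frac{1+e^k}{1+e}.$$

Note that $\ell$ is an integer of order $k^5$. For $m\ge\ell$, define the *cascade wiring* by

$$g_{m+1}=1,\qquad \beta_{i,i-1}=e\quad(m+2\le i\le n),\qquad \beta_{m+1,\ell}=\beta\in\{0,16\}, \tag{14}$$

with no other links. Thus ATP inhibits the first of the last $k$ enzymes, and each later enzyme is activated by the substrate of its predecessor. The link $\beta$ is an optional long-range activation. The strength of (14) is at most $17+e(k-1)$.

**Theorem 3.** *Consider the cascade wiring (14).*

*(a) If $\beta=0$, then $\gamma^*\le2(\alpha+1)(n+3A)/A$.*

*(b) If $\beta=16$ and $A\ge n$, then $\gamma^*\le Ck^6/A$, where $C$ depends only on $\alpha$.*

*Proof.* *Step 1: estimates for the cascade.* The last $k$ reactions form a subsystem with inputs $v_m$ and $r=r_{m+1}$. Define $P,L\in\mathcal R$ by $\sum_{i>m}\xi_i=Pv_m-Lr$. Then $v_n=(1-sP)v_m+sLr$. Since $v_m=\zeta^{-m}v_0$ and $r=\beta\zeta^{-\ell}v_0-\bar y$, we obtain

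$$G=\zeta^{-m}(1-sP)+\beta\zeta^{-\ell}sL,\qquad \Lambda=L. \tag{15}$$

For $\operatorname{Re}s\ge0$, (5) gives $\max\{|\xi_i|,|v_i|\}\le|v_{i-1}|+|r_i|$. This maximum therefore grows by a factor of at most $1+e<4$ at each stage, and

$$|P|,\ |L|,\ |1-sP|,\ |sL|\le4^k\qquad(\operatorname{Re}s\ge0). \tag{16}$$

Near the origin we need sharper bounds. Write $\xi_{m+j}=(-e)^{j-1}\eta_j$. Divide the identity

$$v_{m+j}+s\sum_{i=1}^j\xi_{m+i}=v_m$$

by $(-e)^{j-1}$, and add the first $j$ of these equations. The result is

$$\eta_j+s\sum_{i=1}^j\kappa_{j-i}\eta_i=\kappa_{j-1}v_m-r,\qquad \kappa_j=\sum_{l=0}^j(-e)^{-l}\in(0,1].$$

Take $(v_m,r)=(1,0)$ or $(0,1)$. At $s=0$ we get $|\eta_j|\le1$, and $L(0)=\sum_{j=1}^k(-e)^{j-1}=A$ because $k$ is odd. For complex $|s|\le1/(20k)$, a Neumann series in the maximum norm gives $|\eta_j(s)-\eta_j(0)|\le1/19$. Since $\sum_{j=1}^ke^{j-1}\le2.2A$,

$$|L(s)-A|\le A/8,\qquad |P(s)|\le3A\qquad\big(|s|\le1/(20k)\big). \tag{17}$$

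For $s=\mathrm i\omega$, the inequality $1+t\ge2^t$ on $[0,1]$ gives

$$|\zeta|^{1-\ell}\le(1+\epsilon^2)^{-3k/\epsilon^2}\le8^{-k}\qquad(|\omega|\ge\epsilon). \tag{18}$$

Put $U_0=(1-\zeta^{-m})/s+\zeta^{-m}P$. Its first term equals $\sum_{i=1}^m\zeta^{-i}$. Using (17) for $|\omega|\le\epsilon$, and (16) and (18) otherwise, we find

$$\|U_0\|_\infty\le n+3A,\qquad \|\zeta^{-\ell}L\|_\infty\le\tfrac98A. \tag{19}$$

By (15), we also have

$$F=1+(\alpha+1)s\,\big(\beta\zeta^{-\ell}L-U_0\big). \tag{20}$$

*Step 2: reduction to interpolating $1/s$.* Let $\chi=s/(s+\epsilon)$ and

$$\sigma=s(1-\chi^{6k})+s\chi^{6k}G/q .$$

Then $\sigma\in\mathcal R$. Also $\sigma-s=s\chi^{6k}F/\alpha$, so $\sigma\equiv s$.

On the imaginary axis, the first term of $\sigma$ has modulus at most $6k\epsilon=1/(40k)$. By (15) and (16), the second has modulus at most

$$17\cdot4^kq^{-1}|\chi|^{6k}|\zeta|^{1-\ell}.$$

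For $|\omega|\le\epsilon$ we have $|\chi|^{6k}\le8^{-k}$, and for $|\omega|\ge\epsilon$ we have (18). So the second term is at most $17\cdot2^{-k}/q\le1/(40k)$. By the maximum principle, $\sigma$ maps the closed right half-plane into the disc in (17).

On that disc, $\operatorname{Re}d\ge A/2$. Hence $1/d(\sigma)$ belongs to $\mathcal R$ and has norm at most $2/A$. Moreover, $d$ is a polynomial in $1/(1+s)$, and $1/(1+\sigma)\equiv1/(1+s)$. Therefore $d(\sigma)\equiv d$. We conclude that

$$U\in\mathcal R,\quad sU\equiv1\quad\Longrightarrow\quad T_0=\frac U{d(\sigma)}\ \text{ satisfies }\ DT_0\equiv1,\quad |T_0(\mathrm i\omega)|\le\frac{2|U(\mathrm i\omega)|}A. \tag{21}$$

By Lemma 1(b), it remains to find such a $U$ of small norm.

*Step 3: the case $\beta=0$.* By (20), the function $U=(\alpha+1)U_0$ satisfies $sU=1-F\equiv1$. Now (19) and (21) prove (a).

*Step 4: the case $\beta=16$, $A\ge n$.* Put

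$$B=16(\alpha+1)A,\qquad \Delta=16(\zeta^{-\ell}L-A)-U_0,\qquad \theta=\frac1{8\ell}.$$

By (20),

$$W:=1-\frac F{1+Bs}=-\frac{Bs}{1+Bs}\cdot\frac{\Delta}{16A}.$$

Thus $W\in\mathcal R$, $W\equiv1$ and $W(0)=0$. By (19), $\|\Delta\|_\infty\le38A$, so $\|W\|_\infty\le4$.

For $|\omega|\le\theta$, we have $|1-\zeta^{-\ell}|\le\ell|\omega|\le1/8$. Together with (17), this gives $|\zeta^{-\ell}L-A|\le A/4$, and so $|\Delta|\le8A$. On this band, therefore, $|W|\le1/2$ and $|W/s|\le B/2$.

Let $\psi=\theta/(s+\theta)$ and

$$U=\frac{1-\psi^{8k}}s+\frac{\psi^{8k}W^{2k}}s .$$

Then $U\in\mathcal R$ and $sU\equiv1$. The first term has norm at most $8k/\theta$. For $|\omega|\le\theta$, the second has modulus at most $B4^{-k}\le16(\alpha+1)$. For $|\omega|\ge\theta$, it has modulus at most $2^{-4k}4^{2k}/\theta=1/\theta$. Hence

$$\|U\|_\infty\le8\ell(8k+1)+16(\alpha+1)=O(k^6), \tag{22}$$

and (21) proves (b). ∎

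We can now state the tradeoff. Let $\mathbf\Gamma(n,E)$ be the infimum of $\gamma^*$ over all feedforward wirings of strength at most $E$.

**Theorem 4.** *There are positive constants $c_0$, $C$ and $n_0$, depending only on $\alpha$ and $K$, such that the following holds for $n\ge n_0$.*

*(i) If $0\le E\le e\ln n-c_0$, then*

$$C^{-1}\,n\,e^{-E/e}\le\mathbf\Gamma(n,E)\le C\,n\,e^{-E/e}.$$

*The same bounds hold for the infimum over all acyclic wirings.*

*(ii) If $e\ln n+c_0\le E\le n^{1/6}$, then*

$$C^{-1}e^{-E/e}\le\mathbf\Gamma(n,E)\le C\,E^6e^{-E/e}.$$

*Proof.* Take $c_0=e\max\{9,\ln(60/q^2)\}$ and $\mu=e^{E/e}$. The lower bounds follow from Theorem 2.

For the upper bounds, let $k$ be the largest odd integer with $17+e(k-1)\le E$. Suppose first that $k$ is positive and $680k\le q2^k$. Maximality of $k$ gives

$$A\ge\frac{e^k}{1+e}\ge e^{-9}\mu .$$

In both ranges, $k\le n^{1/6}$ for large $n$. Hence $k+\ell=O(n^{5/6})$, and the cascade fits in the pathway. In range (i) we have $\mu\le n$, and Theorem 3(a) gives the claim. In range (ii) we have $A\ge n$, and Theorem 3(b) gives the claim.

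Otherwise, $E$ is bounded in terms of $\alpha$, which for large $n$ occurs only in range (i). We then use no links at all. In this case $d=K$, and $U=(\alpha+1)(1-\zeta^{-n})/s$ satisfies $sU\equiv1$. Lemma 1(b) with $T_0=U/K$ gives $\gamma^*\le(\alpha+1)n/K$. ∎

According to Theorem 4, the strength needed to reach any fixed positive gain is $e\ln n+O(1)$. At $E=e\ln n-c_0$ the optimal gain is still of order one, while at $E=e\ln n+c_0$ it is $O((\ln n)^6/n)$.

The proofs show the reason for this drop. Below the threshold, no acyclic wiring can remove the slow unstable zero (12), and regulation can only reduce its effect on ATP. Above the threshold, the same cascade also amplifies a feedforward signal enough to displace the slow zeros. The constants have not been optimized, and $n_0$ is far larger than the length of glycolysis, so Theorem 4 should be read as a scaling law.

### B. Total Output Energy

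Let $\mathbf H(n,E)$ be the infimum of $H^*$ over all feedforward wirings of strength at most $E$. It has the same threshold.

**Theorem 5.** *With $c_0$ and $n_0$ as in Theorem 4, and a possibly larger $C$, we have for $n\ge n_0$*

$$C^{-1}n\,e^{-2E/e}\le\mathbf H(n,E)\le C\,n\,e^{-2E/e}\qquad\text{in range (i)},$$

$$C^{-1}E^{-1}e^{-2E/e}\le\mathbf H(n,E)\le C\,E^6e^{-2E/e}\qquad\text{in range (ii)}.$$

*Proof.* At a positive zero, Lemma 1(a) gives $H^*\ge2K/(z\,d(z)^2)$. The lower bounds follow from (12) and (13).

Given $U\in\mathcal R$ with $sU\equiv1$, put $\rho=1/\|U\|_\infty$ and $\tilde U=(1+\rho U)/(s+\rho)$. Then $\tilde U$ is strictly proper, $s\tilde U\equiv1$, and

$$\|\tilde U\|_2^2\le\frac4{2\rho}=2\|U\|_\infty .$$

For the cascade, (21) and Lemma 1(b) give $H^*\le8K\|U\|_\infty/A^2$. We choose $k$ as in the proof of Theorem 4, and take $U$ from Step 3 or Step 4 of the proof of Theorem 3. The upper bounds then follow from (19) and (22). In the remaining case of bounded $E$, the wiring without links and $T_0=\tilde U/K$ give $H^*\le2(\alpha+1)n/K$. ∎

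## V. General Rate Laws and Finite Disturbances

The preceding results are local. We now return to the nonlinear model and allow some enzymes to have arbitrary rates. The proof adapts the left eigenvector used in [5] so that these rates cancel.

**Theorem 6.** *Let $S$ be a proper subset of $\{1,\dots,n\}$, and suppose that $R_i=Kx_i$ for all $i\ge1$ outside $S$. Let $R_0$ and $R_i$, $i\in S$, be arbitrary locally integrable functions of time. Put*

$$\lambda=K\left(q^{-1/(n-|S|)}-1\right),\qquad \bar x_i=x_i-1/K .$$

*Consider a bounded trajectory of the balance equations in (2) that starts at the equilibrium and satisfies $x_i\ge0$.*

*(a) If $\delta(t)=\delta_0e^{-\lambda t}$, then*

$$\|\bar y\|_2+(\alpha+1)\sum_{i\in S}\|\bar x_i\|_2\ge\frac{\|\delta\|_2}{\lambda}.$$

*(b) If $\delta$ is a positive constant, then*

$$\inf_{t\ge0}y(t)\le1-\frac\delta\lambda+\frac{(\alpha+1)|S|}K .$$

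*Proof.* Let $p_1=\alpha$. Set $p_{i+1}=p_i$ for $i\in S$, and $p_{i+1}=(1+\lambda/K)p_i$ otherwise. Then $p_{n+1}=\alpha+1$. Define

$$Z=\bar y+\sum_{i=1}^np_i\bar x_i,\qquad Y=\bar y+\sum_{i\in S}p_i\bar x_i .$$

Summation by parts in (2) gives

$$\dot Z=\sum_{i=1}^n(p_{i+1}-p_i)(R_i-1)-\delta=\lambda(Z-Y)-\delta .$$

Since $Z(0)=0$ and $Z$ is bounded,

$$\int_0^\infty e^{-\lambda t}\big(\lambda Y(t)+\delta(t)\big)\,dt=0 .$$

In case (a), the Cauchy–Schwarz inequality gives $\|Y\|_2\ge\|\delta\|_2/\lambda$. In case (b), we get $\inf_tY\le-\delta/\lambda$. The claims follow from $0<p_i\le\alpha+1$ and $\bar x_i\ge-1/K$. ∎

Here $1/\lambda$ is of order $n-|S|$. By part (a), the length penalty persists for ATP and the regulated pools taken together: a wiring that shields ATP transfers the excursion to those pools. By part (b), each regulated enzyme lowers the guaranteed ATP drop by at most a constant, beyond shortening the unregulated chain by one step. For fixed $\alpha$ and $K$, keeping ATP nonnegative on a bounded trajectory therefore requires a demand step of size $O\big((1+|S|)/(n-|S|)\big)$.

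## VI. Examples

The first example shows that the transition of Theorem 1 already occurs in a short pathway. The second shows that Theorem 2 needs a restriction on the wiring.

**Example 1.** Take $\alpha=K=1$ and $n=6$, which is the number of pools between PFK and PK when the triose phosphates are lumped. Without feedforward, the only zero in $\operatorname{Re}s\ge0$ is $2^{1/6}-1$, so Lemma 1 determines $\gamma^*$ exactly.

With the link of Section III and $t=\omega^2$, system (7) becomes

$$t^5+3t^4+2t^3-15t+1=0,\qquad \beta=1+\frac{4(1-t)}{(1+t)^4}.$$

The two positive roots are $t\approx0.0667$ and $t\approx1.35$. The first gives $\beta_c\approx3.883$. Lemma 1 and (8) yield the following rounded values.

| Wiring | $\gamma^*$ |
|---|---|
| $g=0,\ \beta=0$ | $8.17$ |
| $g=4,\ \beta=0$ | $1.00$ |
| $g=0,\ \beta=\beta_c$ | at least $3.87$ |
| $g=0$, limit $\beta\downarrow\beta_c$ | $0.179$ |
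| $g=0,\ \beta=4$ | $0.172$ |

The limit falls by a factor of more than $20$ at the threshold. At strength $4$, feedforward activation gives a gain almost six times smaller than inhibition by ATP.

**Example 2.** Let $\beta_{nn}=-1-\varepsilon$ with $\varepsilon>0$, and let there be no other link. This self-loop describes substrate inhibition of PK. The zeros of $F$ are the roots of

$$q(s-\varepsilon)\zeta^{n-1}+\varepsilon .$$

For fixed $n$ and small $\varepsilon$, one root is $-\varepsilon/\alpha+o(\varepsilon)$ and the others are near $-1$. The pathway is then minimum phase with relative degree one, so high-gain feedback gives $\gamma^*=0$. The strength is less than $2$, but the chain itself now has the unstable eigenvalue $\varepsilon$.

## VII. Conclusion

We have characterized the tradeoff between small-signal robustness and allosteric complexity for long autocatalytic pathways with equal rate constants and feedforward wiring. Regulation by the product alone, or a single link from the first intermediate to the last enzyme, needs a strength of order $n$ to achieve a bounded gain. The best wiring needs $e\ln n+O(1)$. Below this threshold, the optimal gain and output energy are determined up to constant factors. Above it, for $E\le n^{1/6}$, they are determined up to powers of $E$, whose exact exponents remain open. The improvement has a cost: the excursions removed from the product reappear in the regulated intermediates, whose finite pools limit the demand that the pathway can absorb.
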